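# A SHORT PROOF OF THE LARGE DEVIATIONS ESTIMATES FOR STOCHASTIC APPROXIMATION WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Kushner's sample path large deviations theorem for the Robbins–Monro and Kiefer–Wolfowitz algorithms. The hypotheses are those of the original theorem: power law coefficients, a Lipschitz drift, and i.i.d. centered Gaussian noise whose covariance may be singular. The accumulated noise is tracked by a linear feedback. Completing one square produces a martingale which bounds both the uniform tracking error and the energy of the tracking path, with the sharp constant in the exponent. This gives the upper bound without an auxiliary time grid, an exponential tightness estimate, or any earlier large deviations or concentration theorem. The lower bound is the usual Gaussian shift. The escape time formulas follow under Kushner's continuity condition on the exit cost.

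## 1. Introduction

Consider the stochastic approximation algorithm in $\mathbb R^r$

$$X_{n+1}=X_n+a_nb(X_n)+a_n\xi_n,\qquad a_n=(n+1)^{-\rho},\tag{1.1}$$

and its Kiefer–Wolfowitz variant

$$X_{n+1}=X_n+a_nb(X_n)+a_n\xi_n/c_n,\qquad c_n=(n+1)^{-\gamma}.\tag{1.2}$$

Throughout, $0<\rho\le1$ and $0\le\gamma<\rho/2$, so that (1.1) is the case $\gamma=0$ of (1.2). The function $b(\cdot)$ has Lipschitz constant $K$ and need not be bounded. The $\xi_n$ are independent $N(0,R)$ vectors, with $R\ge0$. Write

$$\sigma_j=a_j/c_j,\qquad q=\rho-2\gamma>0,\qquad Q=R^{1/2}.$$

Put $t_n=\sum_{i<n}a_i$ and $m(t)=\max\{j:t_j\le t\}$. Let $x^n(\cdot)$ be the polygon which takes the value $X_j$ at time $t_j-t_n$, for $j\ge n$. The symbol $P_x$ refers to the algorithm started from $X_n=x$ at step $n$. Fix $x$ and $T>0$. Let $C_x[0,T]$ be the set of continuous paths starting at $x$, with the distance given by the uniform norm $\|\cdot\|$. The normalizing sequence is

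$$\lambda_n=\sum_{j=n}^{m(t_n+T)}\sigma_j^2 .$$

The main theorem of Kushner [1, Theorem 3] states that, for every $A\subset C_x[0,T]$,

$$-\inf_{\phi\in A^\circ}S(T,\phi)\le\liminf_n\lambda_n\log P_x\{x^n(\cdot)\in A\}\le\limsup_n\lambda_n\log P_x\{x^n(\cdot)\in A\}\le-\inf_{\phi\in\bar A}S(T,\phi).\tag{1.3}$$

The action $S$ is defined in Section 4. Our purpose is to prove (1.3) directly, under exactly these hypotheses.

The difficulty lies in the upper bound. One must show that, outside an event of probability about $e^{-\ell/\lambda_n}$, the accumulated noise is uniformly close to a path of energy at most $\ell$. We construct such a path by steering it toward the noise, with a velocity proportional to the current error. The squared error and the energy spent then add up to twice a log-likelihood ratio, apart from a deterministic term. A single maximal inequality therefore controls both.

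Section 2 compares this argument with earlier ones. Section 3 contains the tracking estimate and a deterministic continuity lemma, and (1.3) is proved in Section 4. Escape times are treated in Section 5. The elementary asymptotics of the coefficients are in Section 6.

## 2. Earlier Methods

The proof in [1] modifies Freidlin's argument [2]. It applies Gärtner's finite dimensional theorem [3] to sampled paths with a frozen drift, bounds the excursions between sampling times, and then removes the sampling and the freezing. More general noise was treated by Dupuis and Kushner [4] and, by the weak convergence method, by Hult, Lindhe, Nyquist and Wu [5]. We do not consider those extensions.

For Gaussian noise, the shortest route previously known to us is to prove Schilder's theorem [6] and transfer it to the algorithm by an approximate contraction principle [7, Section 4.2]. The transfer needs a continuity statement like Lemma 2 below. The main work is in Schilder's upper bound, for which there are several standard methods.

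* One can approximate the noise on an auxiliary grid, or truncate a Schauder expansion [7, Section 5.2], [8]. This takes a finite dimensional bound, a separate exponential estimate for the remainder, and a second passage to the limit.
* One can invoke the Gaussian isoperimetric inequality, as Ben Arous and Ledoux do [9].
* One can establish the Boué–Dupuis variational representation [10] and then study weak limits of controlled processes.

Here all of that work is replaced by the identity (3.2) and Doob's inequality. No Brownian embedding or transfer theorem is needed, since the argument runs on the algorithm's own noise variables. The only probabilistic result quoted is Doob's inequality itself: a nonnegative submartingale $Y_0,\dots,Y_N$ satisfies $P\{\max_kY_k\ge a\}\le EY_N/a$ for $a>0$.

Several ingredients are borrowed. The closest earlier argument is [9], which also writes the noise as a path of bounded energy plus a uniformly small error. Shifting a symmetric set is the classical way to get the lower bound (see [9], [11]). The use of weakly convergent controls in Lemma 2 follows Budhiraja and Dupuis [12]. Adaptive pursuit of a random path at small energy cost was studied by Lifshits and Setterqvist [13] and by Kabluchko and Lifshits [14], with the long run cost in view. The martingale in Lemma 1 is a discrete form of the Girsanov density between Brownian motion and an Ornstein–Uhlenbeck process, familiar from the computation of quadratic functionals [15, Chapter 2]. The contribution of this paper is to use that martingale to obtain the sharp upper bound in the uniform norm in one step. We know of no earlier proof that does so.

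## 3. Two Basic Lemmas

Write $m=m(t_n+T)$. We may take $\xi_j=QZ_j$, where $Z=(Z_n,\dots,Z_m)$ has independent standard Gaussian components in $\mathbb R^r$. For $v=(v_n,\dots,v_m)$, put $|v|^2=\sum_j|v_j|^2$.

**Tracking the noise.** Fix a gain $\kappa>0$. Set $p_j=\kappa\sigma_j^2$ and $y_n=0$, and define

$$y_{j+1}=\frac{y_j+\sigma_jZ_j}{1+p_j},\qquad v_j=\kappa\sigma_jy_{j+1},\qquad n\le j\le m .$$

Then $y_{j+1}=y_j+\sigma_j(Z_j-v_j)$. Thus $y_k=\sum_{j=n}^{k-1}\sigma_j(Z_j-v_j)$ is the error made when the noise $Z$ is replaced by the control $v$.

**Lemma 1.** *Let $J_k=\kappa|y_k|^2+\sum_{j=n}^{k-1}|v_j|^2$. For every $M>0$,*

$$P\Big\{\max_{n\le k\le m+1}J_k\ge2M\Big\}\le\exp\big(r\kappa\lambda_n/2-M\big).\tag{3.1}$$

*Proof.* We have $\kappa|y_{j+1}|^2+|v_j|^2=\kappa|y_j+\sigma_jZ_j|^2/(1+p_j)$. Expanding the squares gives

$$J_{j+1}-J_j=\frac{\kappa|y_j+\sigma_jZ_j|^2}{1+p_j}-\kappa|y_j|^2=|Z_j|^2-\frac{|Z_j-\kappa\sigma_jy_j|^2}{1+p_j}.\tag{3.2}$$

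So $(1+p_j)^{-r/2}e^{(J_{j+1}-J_j)/2}$ is the ratio, evaluated at $Z_j$, of the $N(\kappa\sigma_jy_j,(1+p_j)\mathrm{Id})$ density to the $N(0,\mathrm{Id})$ density. Its conditional mean given $Z_n,\dots,Z_{j-1}$ is therefore one. Hence

$$N_k=e^{J_k/2}\prod_{j=n}^{k-1}(1+p_j)^{-r/2}$$

is a positive martingale with $N_n=1$. Since $1+p\le e^p$, we have $N_k\ge\exp(J_k/2-r\kappa\lambda_n/2)$. Doob's inequality now gives (3.1). Q.E.D.

**From controls to paths.** The intervals $I_j=[t_j-t_n,t_{j+1}-t_n)$, $n\le j\le m$, have lengths $a_j\le a_n$ and cover $[0,T]$. For $s\in I_j$ and any $v=(v_n,\dots,v_m)$, define

$$\pi_ns=t_j-t_n,\qquad h_n(s)=\frac{\sigma_j^2}{a_j\lambda_n},\qquad (U_nv)(s)=\sqrt{\lambda_n/a_j}\;v_j .$$

The calculation in Section 6, which uses only the coefficients, shows that

$$\lambda_n\to0,\qquad h_n\to h\ \text{ uniformly on }[0,T],\tag{3.3}$$

where

$$h(s)=\frac{e^{-\mu s}}{\Lambda},\qquad\Lambda=\int_0^Te^{-\mu t}dt,\qquad \mu=\begin{cases}q,&\rho=1,\\0,&\rho<1.\end{cases}$$

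For $t\le T$, let $(W_nv)(t)=\int_0^t\sqrt{h_n}\,U_nv\,ds$. This is the polygon with slope $\sigma_jv_j/a_j$ on $I_j$. Writing $\|\cdot\|_2$ for the norm of $L^2([0,T];\mathbb R^r)$, we have

$$\|U_nv\|_2^2\le\lambda_n|v|^2,\qquad\|W_nv\|\le\max_{n\le k\le m+1}\Big|\sum_{j=n}^{k-1}\sigma_jv_j\Big|.\tag{3.4}$$

For a deterministic vector $z$, let $x^n[z]$ be the interpolated path of the algorithm when $X_n=x$ and $\xi_j=Qz_j$. Then $x^n(\cdot)=x^n[Z]$, and $f=x^n[z]$ satisfies

$$f(t)=x+\int_0^tb(f(\pi_ns))\,ds+Q(W_nz)(t).\tag{3.5}$$

For $u\in L^2$, let $\phi^u$ be the unique solution of

$$\phi(t)=x+\int_0^tb(\phi(s))\,ds+Q\int_0^t\sqrt h\,u\,ds .\tag{3.6}$$

**Lemma 2.** *Let $z^n,v^n$ be deterministic vectors. Suppose that, along some sequence $n\to\infty$, $U_nv^n\to u$ weakly in $L^2$ and $\|W_n(z^n-v^n)\|\to0$. Then $\|x^n[z^n]-\phi^u\|\to0$ along that sequence.*

*Proof.* Put $w(t)=\int_0^t\sqrt h\,u\,ds$. By (3.3), the functions $\sqrt{h_n}\,U_nv^n$ are bounded in $L^2$ and converge weakly to $\sqrt h\,u$. Their integrals $W_nv^n$ thus converge pointwise to $w$, and they are equicontinuous by the Schwarz inequality. Hence $\|W_nv^n-w\|\to0$, and so $\|W_nz^n-w\|\to0$.

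Let $e_n(t)=\sup_{s\le t}|x^n[z^n](s)-\phi^u(s)|$. Subtracting (3.6) from (3.5) gives

$$e_n(t)\le K\int_0^te_n(s)\,ds+KT\|\phi^u\circ\pi_n-\phi^u\|+\|Q(W_nz^n-w)\|.$$

The last two terms tend to zero, since $\phi^u$ is uniformly continuous and $|\pi_ns-s|\le a_n$. Gronwall's inequality yields $e_n(T)\to0$. Q.E.D.

## 4. Large Deviations Estimates for (1.1) and (1.2)

As in [1], define

$$H(y,\alpha,s)=\alpha'b(y)+\tfrac12h(s)\,\alpha'R\alpha,\qquad L(y,\beta,s)=\sup_\alpha\,[\alpha'\beta-H(y,\alpha,s)].$$

Set $S(T,\phi)=\int_0^TL(\phi(s),\dot\phi(s),s)\,ds$ if $\phi$ is absolutely continuous, and $S(T,\phi)=\infty$ otherwise.

Let $Q^+$ be the pseudo-inverse of $Q$. Diagonalizing $R$ shows that $L(y,\beta,s)=L_0(y,\beta)/h(s)$, where

$$L_0(y,\beta)=\begin{cases}\tfrac12|Q^+(\beta-b(y))|^2,&\beta-b(y)\in\operatorname{range}Q,\\ \infty,&\text{otherwise.}\end{cases}$$

In other words, $L(y,\beta,s)$ is the least value of $|u|^2/2$ subject to $\beta=b(y)+\sqrt{h(s)}\,Qu$. Consequently, for $\phi\in C_x[0,T]$,

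$$S(T,\phi)=\min\{\tfrac12\|u\|_2^2:\ \phi^u=\phi\},\qquad\min\emptyset=\infty .\tag{4.1}$$

When the minimum is finite, it is attained at $u=h^{-1/2}Q^+(\dot\phi-b(\phi))$.

**Theorem 3.** *Let $b(\cdot)$ be Lipschitz, let the $\xi_n$ be i.i.d. $N(0,R)$ with $R\ge0$, and let $0<\rho\le1$ and $0\le\gamma<\rho/2$. Then (1.3) holds for every $x$, every $T>0$ and every $A\subset C_x[0,T]$.*

If $A$ is not a Borel set, $P_x$ may be read as either inner or outer probability. This is because we bound the probability of $\bar A$ from above and that of $A^\circ$ from below.

*Proof. The upper bound.* We may suppose that $\inf_{\bar A}S>0$. Fix $0<\ell<\inf_{\bar A}S$. Let $B_n$ be the closed set of those $z$ for which some $v$ satisfies

$$\lambda_n|v|^2\le2\ell,\qquad\|W_n(z-v)\|^2\le2\ell\sqrt{\lambda_n}.\tag{4.2}$$

Apply Lemma 1 with $\kappa=\lambda_n^{-3/2}$ and $M=\ell/\lambda_n$. If $\max_kJ_k<2M$, then by (3.4) the tracking control $v$ satisfies (4.2) with $z=Z$. Therefore

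$$\lambda_n\log P\{Z\notin B_n\}\le-\ell+r\sqrt{\lambda_n}/2 .\tag{4.3}$$

For all large $n$, no $z\in B_n$ has $x^n[z]\in\bar A$. Otherwise there are, along a subsequence, pairs $(z^n,v^n)$ satisfying (4.2) with $x^n[z^n]\in\bar A$. Since $\|U_nv^n\|_2^2\le2\ell$, a further subsequence of $U_nv^n$ converges weakly to some $u$ with $\|u\|_2^2\le2\ell$. Lemma 2 gives $\phi^u\in\bar A$, while (4.1) gives $S(T,\phi^u)\le\ell$. This contradicts the choice of $\ell$.

So (4.3) implies $\limsup_n\lambda_n\log P_x\{x^n(\cdot)\in\bar A\}\le-\ell$. Now let $\ell\uparrow\inf_{\bar A}S$.

*The lower bound.* Take $\phi\in A^\circ$ with $S(T,\phi)<\infty$. Let $u$ attain the minimum in (4.1), extend it by zero beyond $T$, and put

$$v^n_j=(\lambda_na_j)^{-1/2}\int_{I_j}u\,ds .$$

By the Schwarz inequality, $\lambda_n|v^n|^2\le\|u\|_2^2=2S(T,\phi)$. On each $I_j$, the function $U_nv^n$ equals the average of $u$ over $I_j$. Since the mesh tends to zero, $U_nv^n\to u$ in $L^2$.

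The set $D_n=\{z:\|W_nz\|^2\le2r\lambda_n\}$ is symmetric. By (3.4) and Doob's inequality for the submartingale $|\sum_{j=n}^{k-1}\sigma_jZ_j|^2$, whose final mean is $r\lambda_n$, we have $P\{Z\in D_n\}\ge1/2$.

For all large $n$, every $z\in v^n+D_n$ has $x^n[z]\in A^\circ$. Indeed, by Lemma 2, the paths of any sequence of exceptions would converge to $\phi$, which lies in the open set $A^\circ$. Shifting the Gaussian density and using the symmetry of $D_n$, we obtain for large $n$

$$P_x\{x^n(\cdot)\in A^\circ\}\ge P\{Z\in v^n+D_n\}=e^{-|v^n|^2/2}\,E\big[1_{D_n}(Z)\cosh\langle v^n,Z\rangle\big]\ge\tfrac12e^{-S(T,\phi)/\lambda_n}.$$

Take logarithms, multiply by $\lambda_n$, let $n\to\infty$, and optimize over $\phi$. Q.E.D.

## 5. Escape Time Formulas

Let $G$ be a bounded open set containing $x$, and let $\tau_G^n=\min\{t:x^n(t)\notin G\}$. Then $\{\tau^n_G\le T\}=\{x^n(\cdot)\in A\}$ for the closed set

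$$A=\{\phi\in C_x[0,T]:\phi(t)\notin G\text{ for some }t\le T\}.$$

For $\delta>0$, put $G_\delta=\{y:d(y,G)<\delta\}$, and let $A_\delta$ be the set of paths in $C_x[0,T]$ which meet $\partial G_\delta$. Write $S_x(G)=\inf_AS$ and $S_x(G_\delta)=\inf_{A_\delta}S$. The continuity condition of [1] is

**(A5.1)** $S_x(G_\delta)\to S_x(G)$ *as* $\delta\downarrow0$.

**Theorem 4.** *Under the hypotheses of Theorem 3 and (A5.1),*

$$\lim_n\lambda_n\log P_x\{\tau_G^n\le T\}=-S_x(G).\tag{5.1}$$

*Proof.* A path in $A_\delta$ reaches distance $\delta$ from $G$, so $A_\delta\subset A^\circ$. Thus $S_x(G)\le\inf_{A^\circ}S\le S_x(G_\delta)$. Letting $\delta\downarrow0$ shows that the two ends of (1.3) agree. Q.E.D.

Condition (A5.1) holds if $R>0$ and every point of $\partial G$ is a limit of points outside $\bar G$. To see this, let $\phi\in A$ have finite action and exit time $\tau$. Choose $\eta_k\to0$ with $\phi(\tau)+\eta_k\notin\bar G$, and put $\phi_k(t)=\phi(t)+t\eta_k/\tau$. Each $\phi_k$ lies in $A_\delta$ for all small $\delta$. Moreover $\dot\phi_k-b(\phi_k)\to\dot\phi-b(\phi)$ in $L^2$, so $S(T,\phi_k)\to S(T,\phi)$. Hence $\limsup_{\delta\downarrow0}S_x(G_\delta)\le S_x(G)$, and the reverse inequality follows from $A_\delta\subset A$.

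## 6. The Values of $\lambda_n$ and $h(\cdot)$

**6.1 Proof of (3.3).** For $n\le j\le m$ we have $t_j-t_n\le T$ and

$$\log\frac{j+1}{n+1}=\sum_{i=n}^{j-1}\log\Big(1+\frac1{i+1}\Big).$$

If $\rho<1$, the sum lies between $0$ and $T(n+1)^{\rho-1}$, because $1/(i+1)\le a_i(n+1)^{\rho-1}$. If $\rho=1$, it differs from $t_j-t_n$ by at most $\sum_{i\ge n}(i+1)^{-2}\le1/n$. Since $\sigma_j^2/a_j=(j+1)^{-q}$, in both cases

$$(n+1)^q\,\frac{\sigma_j^2}{a_j}=e^{-\mu s}+o(1),\qquad\text{uniformly in } s\in I_j,\ n\le j\le m.\tag{6.1}$$

Integrate (6.1) over the union of the $I_j$, an interval starting at $0$ whose length tends to $T$. This gives

$$(n+1)^q\lambda_n\to\Lambda .\tag{6.2}$$

Thus $\lambda_n\to0$, and dividing (6.1) by (6.2) shows that $h_n\to h$ uniformly. Q.E.D.

**6.2 The escape rates.** Since $L=\Lambda e^{\mu s}L_0$, equations (5.1) and (6.2) give, under the hypotheses of Theorem 4,

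$$\lim_nn^{-(\rho-2\gamma)}\log P_x\{\tau_G^n\le T\}=-\inf_{\phi\in A}\int_0^Te^{\mu s}L_0(\phi(s),\dot\phi(s))\,ds .\tag{6.3}$$

The infimum is over absolutely continuous paths and may be infinite. Here $\mu=1-2\gamma$ if $\rho=1$, and $\mu=0$ if $\rho<1$. Formula (6.3) contains both (6.5) and (6.6) of [1], in the degenerate as well as the non-degenerate case.
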